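# The Minimax Risk of Transfer to Augmentation-Induced Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning aims at one encoder that serves many tasks on all the domains generated by its transformations. We determine how well this can be done. Suppose that the labeled source domain has at most $k$ points, and consider all tasks whose labels differ with probability at most $\alpha$ between any two fixed transformations. We give a label-free objective whose population near-minimizers yield $k$ features with the following property: for each task, one linear probe fitted on the source has risk $O(\sqrt{\alpha\log k})$ on every transformation-induced domain. For large $k$ and $\alpha\ge k^{-1/8}$, the rate $\min\{1,\sqrt{\alpha\log k}\}$ is minimax optimal up to a constant among all encoders of dimension at most $e^{\sqrt k}$. This holds even if the encoder is trained with labels and the probe is retrained on the target.

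With a soft nearest-neighbor head, the upper bound extends to every finite augmentation graph, in terms of an effective rank and a mixing time. A logarithmically weaker bound holds for unrestricted population minimizers of a suitably tuned ArCL objective, under the stronger, image-wise invariance that ArCL targets. Even under that stronger invariance, encoders of dimension polynomial in $k$ lose a factor polynomial in $k$ in the worst case.

## 1 Introduction

A pretrained encoder is used on tasks and distributions that were unknown when it was trained. In contrastive learning, the only information about either comes from the data augmentation. Each transformation $A$ maps the data to a new domain $\mathcal D_A$, and the tasks of interest are those whose labels the transformations rarely change.

Zhao et al. (2023) asked whether contrastive learning transfers to all of these domains. They showed that a small average alignment loss is compatible with very different risks on different domains. They proposed ArCL, which aligns the farthest pair of views of each image, and bounded the difference between two domain risks in terms of the resulting loss.

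This leaves the size of the risks open, since a constant encoder has the same risk everywhere. The difficulty is that different tasks are disturbed on different images. An encoder that keeps every nearly invariant task may be far from invariant, and an invariant encoder may discard the task we need.

We resolve this trade-off. Call a task $\alpha$-invariant if any two fixed transformations give different labels with probability at most $\alpha$. Let $k$ bound the number of points in the source domain.

- **The optimal risk is of order $\min\{1,\sqrt{\alpha\log k}\}$** (Theorem 5.2). For each fixed $\kappa\in(0,1)$, large $k$ and $\alpha\ge k^{-\kappa/4}$, this is the minimax risk at every dimension from $k$ to $\exp(k^{1-\kappa})$. Extra dimensions, supervised pretraining and target labels together improve the worst case by only a constant factor.
- **Contrastive objectives attain it.** A Gaussian-smoothed objective attains the rate (Theorem 5.1). InfoNCE with a suitably weighted worst-case alignment attains it up to logarithmic factors, and this covers ArCL under image-wise invariance (Theorem 3.1). Both theorems concern population objectives and soft nearest-neighbor heads. They extend to large source domains, and neither depends on the number of transformations.
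- **Image-wise invariance does not give a near-linear rate** (Theorem 4.2). Suppose only an $\alpha$ fraction of images have any label-changing view. In the worst case, encoders of dimension $k^r$ still incur error $k^{c(r)}\alpha$, with $c(r)>0$.

The paper is theoretical. We do not analyze optimization, and we do not determine the exact rate under image-wise invariance.

### Related Work

**Nearly invariant tasks.** HaoChen et al. (2021) bound linear-probe error through the spectrum of the augmentation graph. Johnson et al. (2023) show that its eigenfunctions are a minimax optimal basis for nearly invariant functions. Zhai et al. (2024) and Luthra et al. (2026) develop this operator view, and Gilligan-Lee et al. (2026) quantify the alignment cost of retaining a partially preserved factor. These analyses average over the augmentation distribution $\pi$. Passing from an average risk to the risk on $\mathcal D_A$ costs a factor $1/\pi(A)$.

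**Contrastive learning under shift.** Ruan et al. (2022) and Dubois et al. (2022) characterize ideal representations when augmentations preserve the task exactly. Shen et al. (2022) and HaoChen et al. (2022) prove transfer under connectivity assumptions between classes and domains. Duan et al. (2024) use the augmentation concentration condition of Huang et al. (2023). We assume no separation between classes, and our lower bounds apply to every pretraining method.

**Task-agnostic robustness.** The closest work is Nguyen et al. (2022), who use Gaussian representations and bound the adversarial loss by the clean loss plus a label-free regularizer. See also Zhu et al. (2020) and Nern et al. (2023). Such inequalities do not say whether one encoder can make both terms small for all nearly invariant tasks. That is the question answered here.

**Borrowed tools.** The maximum over domains follows group distributionally robust optimization (Sagawa et al., 2020). Our heads use weighted nearest neighbors (Wu et al., 2018) and randomized smoothing (Cohen et al., 2019). The upper bounds are variational forms of the entropy-increment argument (Tao, 2006), and one uses submodularity of information (Krause and Guestrin, 2005). The lower bounds combine nearly disjoint designs (Nisan and Wigderson, 1994) with sign-pattern counting (Sauer, 1972; Ben-David et al., 2002).

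## 2 Problem Formulation

Let $\mathcal X$ be a finite set of any size. A *model* consists of a random image $X_0\sim\mathcal D$, a set $\mathcal A$ of maps $\mathcal X\to\mathcal X$, and a distribution $\pi$ on $\mathcal A$. The law of $AX_0$ is $\mathcal D_A$. The *source domain* is $P=\sum_A\pi(A)\mathcal D_A$, from which negative samples and labeled data are drawn. We allow $\pi$ to be a point mass. Logarithms are natural, and $C$ denotes an absolute constant.

A *task* is a map $y:\mathcal X\to\{1,\dots,K\}$, for any $K$. The risk of a predictor $G:\mathcal X\to\mathbb R^K$ is
$$\mathcal R(G;\mathcal D_A)=\mathbb E_{V\sim\mathcal D_A}\|G(V)-e_{y(V)}\|^2 .$$
As in Zhao et al. (2023), a representation $f:\mathcal X\to\mathbb R^m$ is judged by its best probe on the target:
$$\mathcal R_y(f;\mathcal D_A)=\min_h\mathcal R(h\circ f;\mathcal D_A).$$
We allow $h$ to be affine. Let $\mathcal R_y^{01}(f;\mathcal D_A)$ be the smallest classification error of an argmax of such a probe, with a fixed rule for ties. A misclassified point has square loss at least $1/2$, so $\mathcal R_y^{01}\le2\mathcal R_y$.

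**Definition 2.1.** The *domain-wise* and *image-wise inconsistencies* of a task are
$$\alpha(y)=\max_{A,A'\in\mathcal A}\mathbb P\big(y(AX_0)\ne y(A'X_0)\big),\qquad 
\alpha_{\rm AR}(y)=\mathbb P\big(\exists A,A'\in\mathcal A:\ y(AX_0)\ne y(A'X_0)\big).$$
The corresponding alignment losses are
$$\mathcal L_{\rm DR}(f)=\max_{A,A'}\mathbb E\|f(AX_0)-f(A'X_0)\|^2,\qquad 
\mathcal L_{\rm AR}(f)=\mathbb E\max_{A,A'}\|f(AX_0)-f(A'X_0)\|^2 .$$

The second loss is that of ArCL. Clearly $\alpha(y)\le\alpha_{\rm AR}(y)$, and the gap can be large.

**Example 2.1.** Suppose each transformation hides one small patch. Every image may have a patch that determines its label, so that $\alpha_{\rm AR}(y)=1$. If its position varies across images, each fixed transformation rarely hides it, and $\alpha(y)$ is small.

**Example 2.2.** Replace $\mathcal A$ by the set of all maps $x\mapsto A_x(x)$, where $A_x\in\mathcal A$ may depend on $x$. Then $\mathcal L_{\rm DR}$ becomes $\mathcal L_{\rm AR}$, and $\alpha$ becomes $\alpha_{\rm AR}$. Every upper bound below therefore has an ArCL version, which covers all shifts that choose a transformation separately for each image.

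## 3 Transferability Analysis: The Role of Worst-Case Alignment

We first need a measure of the size of the source domain. Counting its points is wasteful, because augmentation already identifies many of them.

**Definition 3.1.** For $k\ge3$ and $t\ge0$, a model is *$(k,t)$-mixing* if there is a Markov kernel $T$ on $\operatorname{supp}P$ such that
$$\sum_{x,x'}P(x)\frac{T(x,x')^2}{P(x')}\le k,\qquad 
\mathbb E_{X\sim P,\,X'\sim T(X,\cdot)}\|f(X)-f(X')\|^2\le t\,\mathcal L_{\rm DR}(f)\quad\text{for all }f .$$

This condition involves no labels.

**Example 3.1.** (a) If $|\operatorname{supp}P|\le k$, the identity kernel gives $(k,0)$-mixing.

(b) Suppose the source splits into $k$ clusters, and resampling within a cluster moves every $f$ by at most $t\mathcal L_{\rm DR}(f)$ in mean square. This resampling kernel gives $(k,t)$-mixing. The clusters need not be separated.

(c) Let $W$ be the transition matrix between two independently $\pi$-augmented views of an image. It is self-adjoint on $L^2(P)$, with eigenvalues $\mu_j\in[0,1]$. Every model is $(k,t)$-mixing for every integer $t\ge0$, with the effective rank $k=\max\{3,\sum_j\mu_j^{2t}\}$. Indeed, for $T=W^t$ the first sum is $\operatorname{tr}W^{2t}$. The second condition follows from $1-\mu^t\le t(1-\mu)$, because average alignment is at most $\mathcal L_{\rm DR}$.

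Consider the infinite-negative InfoNCE objective (Wang and Isola, 2020) with worst-case alignment, temperature $\tau>0$ and weight $\lambda\ge1$:
$$\frac{\lambda}{2\tau}\mathcal L_{\rm DR}(f)+\mathbb E_{X\sim P}\log\mathbb E_{X'\sim P}\exp\Big(-\frac{\|f(X)-f(X')\|^2}{2\tau}\Big).\tag{1}$$
In the setting of Example 2.2, this is the population SimCLR + ArCL objective with a weight on the alignment term. Given labeled points $X_1,\dots,X_n$ drawn independently from $P$, we predict with
$$\widehat G(v)=\frac{\sum_i \exp(f(v)^\top f(X_i)/\tau)\,e_{y(X_i)}}{\sum_i \exp(f(v)^\top f(X_i)/\tau)} .$$

**Theorem 3.1.** *Suppose the model is $(k,t)$-mixing. Let $f$ minimize (1) over all maps from $\mathcal X$ to the unit sphere of $\mathbb R^d$, where $d\ge|\mathcal X|$. If $n\ge k^2\lambda^2$, then for every task $y$,*
$$\mathbb E\max_{A\in\mathcal A}\mathcal R(\widehat G;\mathcal D_A)\le C\Big(\lambda\,\alpha(y)+\tau\log k+\frac{t+\log^2(k\lambda)}{\lambda}\Big),$$
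*where the expectation is over the labeled sample. In particular, fix $\alpha\in(0,1]$ and take $\lambda=(\sqrt t+\log(k/\alpha))/\sqrt\alpha$ and $\tau\le\sqrt\alpha$. Then for every task with $\alpha(y)\le\alpha$ the bound is $C\sqrt\alpha\,(\sqrt t+\log(k/\alpha))$.*

**Remark 1.** The proof explains the square root. Up to a term absorbed by the alignment, the second term of (1) can gain at most $\log k$. Hence the minimizer has rescaled alignment $O(\log k/\lambda)$. Conversely, it cannot ignore a task whose source error is much larger than $\lambda\alpha(y)+\tau\log k$, because mixing that task into the encoder would lower the objective. The choice of $\lambda$ balances these two effects.

## 4 Transferability Limitation: A Dimension View

Each task has a predictor with zero risk on all domains, namely $e_{y(\cdot)}$. One might therefore attribute the square root to the objective, to the head, or to the lack of target labels. The next theorem excludes all three explanations.

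**Theorem 4.1.** *Fix $\kappa\in(0,1)$. For all sufficiently large $k$ and all $\alpha\in[k^{-\kappa/4},1]$, there is a model with $|\operatorname{supp}P|\le k$ and the following property. For every $f:\mathcal X\to\mathbb R^m$ with $m\le\exp(k^{1-\kappa})$, there are a binary task $y$ with $\alpha(y)\le\alpha$ and a transformation $A$ such that*
$$\mathcal R^{01}_y(f;\mathcal D_A)\ge\frac1{70}\min\big\{1,\sqrt{\kappa\,\alpha\log k}\big\}.$$

In the construction, a source point carries $\ell\asymp\log k$ bits. Each task reads one bit on a fraction $p$ of the data, and its own transformation moves that bit to a private location. Two tasks read the same bit on only about $p^2/\ell$ of the data, so $\alpha\asymp p^2/\ell$. There are too many private locations for one encoder to expose them all, so some task has error of order $p$.

This argument uses the freedom of domain-wise invariance, since different transformations disturb a task on different images. Image-wise invariance removes that freedom, but a polynomial loss remains.

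**Theorem 4.2.** *For every $r\ge1$ there is $c(r)>0$ such that, for infinitely many $k$, there are $\alpha\ge1/k$ and a model with $|\operatorname{supp}P|\le k$ and the following property. For every $f:\mathcal X\to\mathbb R^m$ with $m\le k^r$, there are a binary task $y$ with $\alpha_{\rm AR}(y)\le\alpha$ and a transformation $A$ such that*
$$\mathcal R_y^{01}(f;\mathcal D_A)\ge k^{c(r)}\,\alpha .$$

Thus no encoder of polynomial dimension can guarantee error $\alpha\cdot\operatorname{polylog}(k/\alpha)$, even for the tasks that ArCL is designed for. On the source itself, $k$ one-hot features solve every task exactly.

The proof must make all the transformations of an image disturb a task on the same rare event. We generate all their views from one shared random vector, shifted slightly in a direction specific to each transformation.

## 5 DrCL: Domain-Robust Contrastive Learning

Theorem 3.1 misses the lower bound by a logarithmic factor and requires an unrestricted encoder. Adding Gaussian noise to the representation removes both defects.

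Let $\mathcal F$ be any class of real functions on $\mathcal X$ that contains $0$, and let $f\in\mathcal F^d$. Put $Z=f(X)+\xi$, where $X\sim P$ and $\xi\sim\mathcal N(0,I_d)$ are independent. The DrCL objective is
$$J(f)=\lambda\,\mathcal L_{\rm DR}(f)+\mathbb E\log\frac{\mathbb E_{X'\sim P}\,e^{-\|Z-f(X')\|^2/2}}{e^{-\|Z-f(X)\|^2/2}}
=\lambda\,\mathcal L_{\rm DR}(f)-I(X;Z).\tag{2}$$
Its second term is an InfoNCE loss whose positive sample is a noisy copy of the embedding.

> **Algorithm 1: DrCL**
>
> 1. Without labels, find $f\in\mathcal F^d$ with $J(f)\le\inf_{\mathcal F^d}J+\varepsilon$.
> 2. Given labeled points $X_1,\dots,X_n$ drawn independently from $P$, set
> $$\widehat\eta(z)=\frac{\sum_i e^{-\|z-f(X_i)\|^2/2}\,e_{y(X_i)}}{\sum_i e^{-\|z-f(X_i)\|^2/2}}.$$
> 3. Return $\widehat G(v)=\mathbb E_\xi\,\widehat\eta(f(v)+\xi)$.

The population versions of the head are $\eta(z)=\mathbb E[e_{y(X)}\mid Z=z]$ and $G(v)=\mathbb E_\xi\,\eta(f(v)+\xi)$.

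### 5.1 Theoretical Justification

Call a task *expressible* if $\sigma\circ y\in\mathcal F$ for every $\sigma:\{1,\dots,K\}\to\{\pm1\}$.

**Theorem 5.1.** *Suppose the model is $(k,t)$-mixing, $\lambda\ge1$ and $\varepsilon\le1$, and let $f$ be as in Algorithm 1. For every expressible task $y$,*
$$\max_{A\in\mathcal A}\mathcal R(G;\mathcal D_A)\le C\Big(\lambda\,\alpha(y)+\frac{t+\log k}{\lambda}+\frac{\log k}{d}+\varepsilon\Big).$$
*The same bound holds for $\mathbb E\max_A\mathcal R(\widehat G;\mathcal D_A)$ when $n\ge k^2\lambda^3$. In particular, fix $\alpha\in(0,1]$ and take $\lambda=\sqrt{(t+\log k)/\alpha}$, $d\ge\sqrt{(\log k)/\alpha}$ and $\varepsilon\le\sqrt\alpha$. Then the bound is $C\sqrt{\alpha(t+\log k)}$ whenever $\alpha(y)\le\alpha$.*

To compare this with Theorem 4.1, define the minimax transfer risk
$$\mathfrak M(\alpha,k,m)=\sup_{\text{models}:\,|\operatorname{supp}P|\le k}\ \ \inf_{f:\mathcal X\to\mathbb R^m}\ \ \sup_{y:\,\alpha(y)\le\alpha}\ \max_{A\in\mathcal A}\ \mathcal R_y(f;\mathcal D_A).$$

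**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Fix $\kappa\in(0,1)$ and let $k$ be sufficiently large. For all $\alpha\in[k^{-\kappa/4},1]$ and all $k\le m\le\exp(k^{1-\kappa})$,*
$$c\,\min\big\{1,\sqrt{\kappa\,\alpha\log k}\big\}\ \le\ \mathfrak M(\alpha,k,m)\ \le\ C\min\big\{1,\sqrt{\alpha\log k}\big\}.$$
*The same holds for classification error. The upper bound is attained by the $k$ label-free features*
$$\psi_x(v)=\mathbb E_\xi\,\mathbb P\big(X=x\mid Z=f(v)+\xi\big),\qquad x\in\operatorname{supp}P,$$
*of a DrCL encoder $f$, with one linear probe per task that is fitted on the source and used on all domains.*

**Remark 2.** The range of dimensions is nearly the largest possible for binary tasks. With $2^k$ features, one can store an $\alpha$-invariant extension of each binary source labeling that has one. Two such extensions of the same labeling disagree with probability at most $2\alpha$ on every domain, so the error drops to $O(\alpha)$.

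# Appendix

## A Proof in Section 3

Write $H=\log k\ge1$ and $\iota(x)=\mathrm{KL}(T(x,\cdot)\,\|\,P)$. Jensen's inequality and Definition 3.1 give $\mathbb Ee^{\iota(X)}\le k$. Hence
$$\mathbb E\,\iota(X)\le H,\qquad \mathbb P(\iota(X)>H+\log\lambda)\le1/\lambda.\tag{3}$$
The Gibbs variational inequality says that, for every function $u$,
$$-\log\mathbb E_{X'\sim P}\,e^{-u(X')}\le\iota(x)+\mathbb E_{X'\sim T(x,\cdot)}\,u(X').\tag{4}$$
For a target transformation $A$, couple $V=AX_0$ with $X=A'X_0$, where $A'\sim\pi$ is independent of $X_0$. Then $V\sim\mathcal D_A$, $X\sim P$, and
$$\mathbb P(y(V)\ne y(X))\le\alpha(y),\qquad\mathbb E\|f(V)-f(X)\|^2\le\mathcal L_{\rm DR}(f).\tag{5}$$
Finally, a probability vector with mass $q$ outside class $j$ has squared distance at most $2q^2\le2$ from $e_j$.

**Proof of Theorem 3.1.** We may assume $\lambda\ge2t$, since otherwise the bound is trivial. Set
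$$\delta(u,v)=\frac{\|f(u)-f(v)\|^2}{2\tau},\qquad \rho=\frac{\mathcal L_{\rm DR}(f)}{2\tau},\qquad F(x)=-\log\mathbb E_{X'\sim P}\,e^{-\delta(x,X')}\ge0 .$$
The objective (1) equals $\lambda\rho-\mathbb EF(X)$.

*Step 1: alignment.* Let $b(x)=\mathbb E_{X'\sim T(x,\cdot)}\delta(x,X')$. Then $\mathbb Eb\le t\rho$, and $F\le\iota+b$ by (4). A constant encoder has objective $0$, so $\lambda\rho\le\mathbb EF\le H+t\rho$. Therefore
$$\rho\le2H/\lambda,\qquad\mathbb EF\le2H .$$
Call $x$ *good* if $F(x)\le2H+\log\lambda$. By (3) and Markov's inequality for $b$, the point $X$ fails to be good with probability at most $(1+2t)/\lambda$.

*Step 2: the task is retained.* Define the kernel $S(x,x')=P(x')e^{F(x)-\delta(x,x')}$, and let $q(x)$ be its mass on $\{x':y(x')\ne y(x)\}$. Since $F(x)=\mathbb E_{S(x,\cdot)}\delta+\mathrm{KL}(S(x,\cdot)\|P)$, we have $\mathbb E\,\mathbb E_S\delta\le2H$.

For $s\in[0,1]$, put $f_s=(\sqrt{1-s}\,f,\sqrt s\,e_y)$. Its Gram matrix can be realized on the sphere of $\mathbb R^d$ because $d\ge|\mathcal X|$, so it is a valid competitor. Its rescaled distances are
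$$\delta_s(u,v)=(1-s)\delta(u,v)+\frac s\tau\mathbf 1\{y(u)\ne y(v)\}.$$
Its alignment term exceeds that of $f$ by at most $\lambda s\alpha(y)/\tau$. Minimality gives $\mathbb EF_s-\mathbb EF\le\lambda s\alpha(y)/\tau$. Dividing by $s$ and letting $s\downarrow0$, we obtain
$$\mathbb Eq(X)\le\lambda\alpha(y)+\tau\,\mathbb E\,\mathbb E_S\delta\le\lambda\alpha(y)+2\tau H.\tag{6}$$

*Step 3: stability of the head.* Fix $x$ and write $F=F(x)$, $\theta=1/(1+F)$ and $\delta_i=\delta(x,X_i)$. Call $v$ *near* $x$ if $\delta(x,v)\le\theta/4$. The weights of $\widehat G(v)$ are proportional to $e^{-\delta_i+\varphi_i}$, where
$$\varphi_i=\langle f(v)-f(x),\,f(X_i)-f(x)\rangle/\tau .$$
If $v$ is near $x$, then
$$|\varphi_i|\le2\sqrt{\delta(x,v)\delta_i}\le\frac{2\delta(x,v)}{\theta}+\frac{\theta\delta_i}2\le\frac12+\frac{\theta\delta_i}2 .$$
So, simultaneously for all $v$ near $x$, the mass of $\widehat G(v)$ outside class $y(x)$ is at most $eN_1/N_0$, where
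$$N_1=\frac1n\sum_i\mathbf 1\{y(X_i)\ne y(x)\}e^{-(1-\theta/2)\delta_i},\qquad N_0=\frac1n\sum_ie^{-(1+\theta/2)\delta_i}.$$
By Jensen's inequality, Cauchy–Schwarz and $\theta F\le1$,
$$\mathbb EN_0\ge e^{-F-1/2},\qquad\mathbb EN_1\le\big(q(x)e^{-F}\big)^{1/2}\big(e^{-(1-\theta)F}\big)^{1/2}\le\sqrt{q(x)}\,e^{-F+1/2}.$$
All summands lie in $[0,1]$, so $\operatorname{Var}N_j\le\mathbb EN_j/n$. It follows that
$$\mathbb P(N_0<\mathbb EN_0/2)\le 4e^{F+1/2}/n,\qquad \mathbb EN_1^2\le q(x)e^{1-2F}+e^{1/2-F}/n .$$
Consequently
$$\mathbb E\max_{v\text{ near }x}\|\widehat G(v)-e_{y(x)}\|^2\le C\big(q(x)+e^{F(x)}/n\big).\tag{7}$$
For good $x$ we have $e^{F(x)}/n\le k^2\lambda/n\le1/\lambda$.

*Step 4: conclusion.* Use the coupling (5). The probability that $X$ is good and $V$ is not near $X$ is at most
$$4(1+2H+\log\lambda)\rho\le C\log^2(k\lambda)/\lambda .$$
Bound the loss by $2$ on this event, on the event that $X$ is not good, and on $\{y(V)\ne y(X)\}$. Otherwise bound it by the maximum in (7), which does not depend on $A$. Taking expectations and applying (6) proves the first claim.

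For the second claim, put $\Lambda=\sqrt t+\log(k/\alpha)$. Then $\log(k\lambda)\le2\Lambda$, so each term is $O(\Lambda\sqrt\alpha)$. ∎

## B Proofs in Section 4

We specify a model by the joint law of its finitely many views $(A_0X_0,\dots,A_MX_0)$. Formally, $X_0$ is this tuple and the $A_w$ are the coordinate maps. The distribution $\pi$ is the point mass at $A_0$. Binary labels are $0$ and $1$.

Fix $f:\mathcal X\to\mathbb R^m$ and $M$ affine classifiers, indexed by $w\in[M]$. As $v$ varies, the sets $\{w:\text{classifier }w\text{ outputs }1\text{ on }f(v)\}$ are cut out by homogeneous halfspaces in $\mathbb R^{m+1}$. They form a family of VC dimension at most $m+1$. By Sauer's lemma, this family $\mathcal S$ satisfies
$$\log|\mathcal S|\le(m+1)\log(M+1).\tag{8}$$
The same bound holds for the complements of these sets and for their restrictions to any subset of $[M]$.

**Lemma B.1.** *Let $\mathcal S$ be a nonempty family of subsets of a finite set $W$. Let $R$ contain each element of $W$ independently with probability $\gamma\in(0,1/2]$. Then*
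$$\mathbb E\min_{S\in\mathcal S}\Big(|S\setminus R|+\frac{|R\setminus S|}{\gamma}\Big)\ge\frac{|W|}3-\frac{\log|\mathcal S|}{\gamma}.$$

*Proof.* Let $Y_S$ be the expression being minimized. The expectation $\mathbb Ee^{-\gamma Y_S}$ factors over $W$. An element of $S$ contributes $\gamma+(1-\gamma)e^{-\gamma}$, and any other element contributes $1-\gamma+\gamma/e$. Both are at most $1-\gamma/3$. By Jensen's inequality,
$$e^{-\gamma\,\mathbb E\min_SY_S}\le\sum_S\mathbb Ee^{-\gamma Y_S}\le|\mathcal S|\,e^{-\gamma|W|/3}.\qquad∎$$

**Proof of Theorem 4.1.** Set
$$\ell=\big\lfloor\tfrac\kappa2\log_2k\big\rfloor,\qquad Q=\lfloor k^{1-\kappa/2}\rfloor,\qquad M=\lceil\exp(2k^{1-\kappa})\rceil,\qquad p=\min\{1,\sqrt{\alpha\ell/2}\}.$$

*The design.* We need maps $i_w:[Q]\to\{0,1,\dots,\ell\}$, for $w\in[M]$, such that

1. $i_w(a)\ne0$ for at least $pQ/2$ values of $a$;
2. for $u\ne w$, we have $i_u(a)=i_w(a)\ne0$ for at most $\alpha Q$ values of $a$.

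Choose all values independently, giving each nonzero value probability $p/\ell$. We have $p\ge\alpha/2$ and $p^2/\ell\le\alpha/2$. By Chernoff's bound, each of the at most $M^2$ requirements fails with probability at most $e^{-\alpha Q/16}$. Since $\alpha Q\ge k^{1-3\kappa/4}/2$, suitable maps exist for large $k$. Let $W(a,i)=\{w:i_w(a)=i\}$.

*The model.* The source view $A_0X_0=(a,x)$ is uniform on $[Q]\times\{0,1\}^\ell$, a set of at most $k$ points. If $i_w(a)=0$, then $A_wX_0=(a,x)$. If $i_w(a)=i\ne0$, then
$$A_wX_0=(a,i,x_{-i},R),\qquad R\subseteq W(a,i).$$
Here $w\in R$ exactly when $x_i=1$, and every other element of $W(a,i)$ belongs to $R$ independently with probability $1/2$.

The task $y_u$ is $0$ on all views whose first coordinate satisfies $i_u(a)=0$. If $i_u(a)=j\ne0$, set
$$y_u(a,x)=x_j,\qquad y_u(a,i,x_{-i},R)=\begin{cases}x_j,&i\ne j,\\ \mathbf 1\{u\in R\},&i=j.\end{cases}$$

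*Invariance.* The labels $y_u(A_wX_0)$ and $y_u(A_0X_0)$ can differ only if $u\ne w$ and $i_u(a)=i_w(a)\ne0$. In that case they differ with probability $1/2$. By property 2 and the triangle inequality, $\alpha(y_u)\le\alpha$.

*The error.* Fix $f$. For each $w$ choose an optimal classifier for $y_w$ on $\mathcal D_{A_w}$, and let $\epsilon_w$ be its error. Given $a$, the view $A_wX_0$ has the same law for all $w\in W(a,i)$, because $x_{-i}$ and $R$ are independent and uniform. On this view, the number of tasks in $W(a,i)$ that are misclassified is $|S\triangle R|$, where $S$ is the set of those predicted $1$. Lemma B.1 with $\gamma=1/2$, together with (8), gives
$$\mathbb E|S\triangle R|\ge|W(a,i)|/6-(m+1)\log(M+1).$$
Sum over $i\in[\ell]$, average over $a$, and use property 1:
$$\sum_w\epsilon_w\ge\frac{Mp}{12}-\ell(m+1)\log(M+1)\ge\frac{Mp}{24}.$$
The last inequality holds for large $k$ because $m\le\sqrt M$ and $p\ge1/(2k)$. Hence some $\epsilon_w$ is at least $p/24$. Finally, $\ell\ge(\kappa/4)\log k$ for large $k$, and $24\sqrt8<70$. ∎

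**Proof of Theorem 4.2.** Choose $\beta\in(0,10^{-4}]$ with $13r\beta\log(1/\beta)\le1/400$. For a large integer $N$, put
$$k=\lfloor\beta^{-13\beta N}\rfloor,\qquad M=\lceil e^{N/300}\rceil,\qquad p=(1+\beta)^{-N},\qquad\gamma=e^{-\beta^2N/288},\qquad\alpha=5p\gamma .$$
Then $k^r\le e^{N/400}$ and $p\gamma\ge e^{-2\beta N}\ge1/k$, and both $p$ and $\gamma$ are at most $1/2$.

Fix $\theta_1,\dots,\theta_M\in\{\pm1\}^N$ with $\langle\theta_u,\theta_w\rangle\le N/8$ for all $u\ne w$. Such vectors exist, since a random pair violates this condition with probability at most $e^{-N/128}$.

*Step 1: views.* Views are subsets $L\subseteq[M]$, and the tasks are $y_w(L)=\mathbf 1\{w\in L\}$. Define a random triple $(B,Y,R)$ as follows.

- The coordinates of $B\in\{-1,0,1\}^N$ are independent, and each nonzero value has probability $\beta/(1+\beta)$.
- Given $B$, the coordinates of $Y\in[-1,1]^N$ are independent, with densities $(1+B_iv)/2$.
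- Independently, $R$ contains each element of $[M]$ with probability $\gamma$.

The triple determines the sets
$$I=\{w:B_i\in\{0,\theta_{w,i}\}\text{ for all }i\},\qquad I'=\{w\in I:\langle\theta_w,Y\rangle\ge\beta N/4\},\qquad L=I'\setminus R .$$
We have $\mathbb P(w\in I)=p$. Given $w\in I$, each $B_i$ equals $\theta_{w,i}$ with probability $\beta$ and is $0$ otherwise. So the $Y_i$ are conditionally independent, with densities $(1+\beta\theta_{w,i}v)/2$. Under this law, $\mathbb E\,\theta_{w,i}Y_i=\beta/3$ and $\mathbb E(1-Y_i^2)=2/3$. Hoeffding's inequality gives
$$\mathbb P(w\notin I'\mid w\in I)\le\gamma.\tag{9}$$
Under the same conditional law, the vector $U$ defined by
$$U_i=Y_i-\tfrac\beta2\,\theta_{w,i}(1-Y_i^2)\tag{10}$$
is uniform on $[-1,1]^N$. Indeed, $(U_i+1)/2$ is the conditional distribution function of $Y_i$ evaluated at $Y_i$. The map (10) is a bijection of the cube, and the law of $U$ does not depend on $w$.

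*Step 2: the model.* There are two types of image.

With probability $1-p$, draw one triple and set $A_wX_0=L$ for all $w\ge1$. Set $A_0X_0=I$ if $B$ has at most $12\beta N$ nonzero entries, and $A_0X_0=\emptyset$ otherwise.

With probability $p$, set $A_0X_0=\emptyset$ and draw one uniform $U\in[-1,1]^N$. For each $w$, solve (10) to obtain $Y^w$. Complete it to a triple $(B^w,Y^w,R^w)$ using the conditional law given $Y=Y^w$ and $w\in I\cap R$. Let $A_wX_0$ be the resulting set $L^w$. Thus the $w$-th triple has the law of $(B,Y,R)$ conditioned on $w\in I\cap R$, an event of probability $p\gamma$.

The number of source views is at most $1+(e/(6\beta))^{12\beta N}\le k$.

*Step 3: invariance.* Fix a task $y_u$. On an image of the first type, it is nonconstant only if $B$ has more than $12\beta N$ nonzero entries or $u\in I\setminus L$. The expected number of nonzero entries is at most $2\beta N$. By Chernoff's bound and (9), these events have total probability at most $2^{-12\beta N}+2p\gamma\le3p\gamma$.

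On an image of the second type, $y_u$ is nonconstant only if $u\in L^w$ for some $w$. This requires $w\ne u$, because $u\in R^u$, and it requires $\langle\theta_u,Y^w\rangle\ge\beta N/4$. By (10), it follows that
$$\langle\theta_u,U\rangle\ge\frac{\beta N}8\qquad\text{or}\qquad\sum_i\theta_{u,i}\theta_{w,i}\big(1-(Y_i^w)^2\big)\ge\frac N4 .$$
The first event does not depend on $w$ and has probability at most $e^{-\beta^2N/128}\le\gamma$. The sum in the second event has mean at most $N/12$, and its terms are independent with ranges of length $1$. Its probability is therefore at most $e^{-N/18}$ for each $w$, and $Me^{-N/18}\le\gamma$.

Combining the two types gives $\alpha_{\rm AR}(y_u)\le3p\gamma+2p\gamma=\alpha$.

*Step 4: the error.* Fix $f$, and choose an optimal classifier for each $y_w$ on $\mathcal D_{A_w}$, with error $\epsilon_w$. For an unconditioned triple, let $S$ be the set of $w$ whose classifier outputs $0$ on $f(L)$. Counting one kind of mistake on each type of image,
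$$\epsilon_w\ge(1-p)\,\mathbb P\big(w\in (S\cap I')\setminus R\big)+\frac p{p\gamma}\,\mathbb P\big(w\in (R\cap I')\setminus S\big).$$
Sum over $w$ and apply Lemma B.1 conditionally on $(B,Y)$, with $W=I'$. By (9), $\mathbb E|I'|\ge Mp/2$. Using (8),
$$\sum_w\epsilon_w\ge\frac{Mp}{12}-\frac{(m+1)\log(M+1)}{2\gamma}\ge\frac{Mp}{24}.$$
The last inequality holds for large $N$ because $m\le e^{N/400}$ and $Mp\gamma\ge e^{N/300-N/5000}$. Hence some $w$ satisfies
$$\frac{\epsilon_w}\alpha\ge\frac{e^{\beta^2N/288}}{120}\ge k^{c(r)},\qquad c(r)=\frac\beta{4000\log(1/\beta)},$$
once $N$ is large. ∎

## C Proofs in Section 5

We keep the notation $H$ and $\iota$ and the facts (3)–(5).

**Lemma C.1.** *Let $g:\mathcal X\to\{\pm1\}$, and let $Z'=g(X)+\xi'$ with an independent standard normal $\xi'$. Then*
$$I(X;Z'\mid Z)\ge\tfrac15\,\mathbb E\big(g(X)-\mathbb E[g(X)\mid Z]\big)^2 .$$

*Proof.* The left side is the expected divergence $\mathrm{KL}\big(\mathcal N(g(X),1)\,\|\,\mathrm{Law}(Z'\mid Z)\big)$. The second distribution is a mixture of $\mathcal N(\pm1,1)$ with weight $|g(X)-\mathbb E[g(X)\mid Z]|/2$ on $\mathcal N(-g(X),1)$. The two components are at total variation distance greater than $2/3$. Pinsker's inequality gives the claim with constant $2/9$. ∎

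**Lemma C.2.** *For every measurable map $\zeta$ from $\mathbb R^d$ to the probability simplex, the predictor $G_\zeta(v)=\mathbb E_\xi\zeta(f(v)+\xi)$ satisfies*
$$\max_A\mathcal R(G_\zeta;\mathcal D_A)\le2\alpha(y)+2\mathcal L_{\rm DR}(f)+e\,\mathbb E\|\zeta(Z)-e_{y(X)}\|^2 .$$

*Proof.* The likelihood ratio of $\mathcal N(f(v),I_d)$ with respect to $\mathcal N(f(x),I_d)$ has second moment $\exp\|f(v)-f(x)\|^2$. If $\|f(v)-f(x)\|\le1$, Cauchy–Schwarz therefore gives
$$\|G_\zeta(v)-e_{y(x)}\|^2\le e\,\mathbb E_\xi\|\zeta(f(x)+\xi)-e_{y(x)}\|^2 .$$
Under the coupling (5), the event that $y(V)\ne y(X)$ or $\|f(V)-f(X)\|>1$ has probability at most $\alpha(y)+\mathcal L_{\rm DR}(f)$. On this event the loss is at most $2$. ∎

**Proof of Theorem 5.1.** We may assume $\lambda\ge t$, since otherwise the bound is trivial.

*Step 1: alignment.* Let $X'\sim T(X,\cdot)$ be independent of $\xi$. Then
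$$I(X;Z)\le I(X;X')+I(X;Z\mid X')\le\mathbb E\,\iota(X)+\tfrac12\mathbb E\|f(X)-f(X')\|^2\le H+\tfrac t2\mathcal L_{\rm DR}(f).$$
In the second inequality we used the reference laws $P$ for $X'$ and $\mathcal N(f(X'),I_d)$ for $Z$. Since $J(f)\le J(0)+\varepsilon=\varepsilon\le H$, we obtain
$$\mathcal L_{\rm DR}(f)\le4H/\lambda,\qquad I(X;Z)\le3H.\tag{11}$$

*Step 2: the task is retained.* The coordinates of $Z$ are independent given $X$, and conditioning reduces entropy. Hence
$$\sum_{j=1}^dI(X;Z_j\mid Z_{-j})\le\sum_{j=1}^dI(X;Z_j\mid Z_{<j})=I(X;Z).$$
Choose $j$ with $I(X;Z_j\mid Z_{-j})\le3H/d$. Replace $f_j$ by $g=\sigma\circ y\in\mathcal F$, and call the new noisy coordinate $Z'$. The alignment loss increases by at most $4\alpha(y)$. By the same conditional independence, the new mutual information is
$$I(X;Z_{-j})+I(X;Z'\mid Z_{-j})\ge I(X;Z)-3H/d+I(X;Z'\mid Z).$$
Near-minimality of $f$ now gives
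$$I(X;Z'\mid Z)\le4\lambda\alpha(y)+3H/d+\varepsilon .$$
Apply Lemma C.1 and average over uniform $\sigma\in\{\pm1\}^K$. Since $\mathbb E_\sigma\langle\sigma,a\rangle^2=\|a\|^2$,
$$E_0:=\mathbb E\|\eta(Z)-e_{y(X)}\|^2\le20\lambda\alpha(y)+15H/d+5\varepsilon.\tag{12}$$
Lemma C.2, (11) and (12) prove the bound for $G$.

*Step 3: finitely many labels.* Let $\omega(x,z)=\mathbb P(X=x\mid Z=z)/P(x)$. With $\Delta=f(x)-f(X')$,
$$\frac1{\omega(x,f(x)+\xi)}=\mathbb E_{X'\sim P}\,e^{-\|\Delta\|^2/2-\langle\xi,\Delta\rangle}.$$
Let $b(x)$ and $\bar\Delta(x)$ be the means of $\|\Delta\|^2$ and $\Delta$ under $X'\sim T(x,\cdot)$. Then $\|\bar\Delta\|^2\le b$ and $\mathbb Eb\le4tH/\lambda$. By (4),
$$\log\omega(X,Z)\le\iota(X)+b(X)/2+\langle\xi,\bar\Delta(X)\rangle .$$
Consider the three events
$$\iota>H+\log\lambda,\qquad b>H,\qquad\langle\xi,\bar\Delta\rangle>\|\bar\Delta\|^2/2+\log\lambda .$$
By Markov's inequality, their probabilities are at most $1/\lambda$, $4t/\lambda$ and $1/\lambda$. With $\Omega=k^2\lambda^2$, it follows that
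$$\mathbb P(\omega(X,Z)>\Omega)\le(2+4t)/\lambda.\tag{13}$$

The weights of $\widehat\eta(z)$ are proportional to $\omega(X_i,z)$. Suppose $\mathbb P(\omega(X,Z)>\Omega\mid Z=z)\le1/2$. Then the variables $\omega(X_i,z)\mathbf 1\{\omega(X_i,z)\le\Omega\}$ have mean at least $1/2$ and variance at most $\Omega$. By Chebyshev's inequality, $n^{-1}\sum_i\omega(X_i,z)\ge1/4$ except with probability $16\Omega/n$. The remaining values of $z$ have probability at most twice the bound in (13). Moreover,
$$\mathbb E\,\frac1n\sum_i\omega(X_i,Z)\mathbf 1\{y(X_i)\ne y(X)\}=\mathbb E\big(1-\|\eta(Z)\|^2\big)=E_0 .$$
So the mass $\widehat q$ of $\widehat\eta(Z)$ outside class $y(X)$ satisfies
$$\mathbb E\widehat q\le4E_0+\frac{4+8t}\lambda+\frac{16\Omega}n\le4E_0+\frac{20+8t}\lambda .$$
Since $\|\widehat\eta(Z)-e_{y(X)}\|^2\le2\widehat q$, applying Lemma C.2 for each labeled sample proves the bound for $\widehat G$. The final claim follows by substitution. ∎

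**Proof of Theorem 5.2.** The lower bound follows from Theorem 4.1 and $\mathcal R_y^{01}\le2\mathcal R_y$.

For the upper bound, the model is $(k,0)$-mixing by Example 3.1(a). Let $\mathcal F$ contain all real functions, so that every task is expressible. With the parameters of Theorem 5.1, the population head $G$ has risk at most $\min\{2,C\sqrt{\alpha\log k}\}$ on every domain whenever $\alpha(y)\le\alpha$. Finally,
$$G(v)=\sum_{x\in\operatorname{supp}P}\psi_x(v)\,e_{y(x)} .$$
Thus $G$ is a linear probe on at most $k$ features. The features do not depend on the task, and the coefficients depend only on its source labels. Padding $\psi$ with zeros gives any dimension $m\ge k$. ∎
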